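# Ranking Constraints with Choice over ω-Categorical Domains Are Either Fixpoint-Definable or Σ¹₂-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper classifies constraint languages for ranking functions by their expressive power. We consider every finite language, over an ω-categorical domain with decidable finite instances, that contains strict comparison of ranks and the choice clause $x\ge y\lor x\ge z$. Systems of constraints are indexed by linear integer arithmetic, and their solutions must use a well-ordered set of ranks. If the language is preserved by a binary operation that we call a *merge*, satisfiability is definable in the first-order fixpoint logic μCLP. Otherwise it is Σ¹₂-complete, and every predicate constraint problem (pfwCSP) over the integers reduces to it. The merging languages together capture exactly μCLP over the integers. No single language in the class can express all of μCLP without being Σ¹₂-complete. The criterion is decidable for languages defined by comparisons on labelled tuples of rationals.

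## 1 Introduction

Constraint-based verifiers translate a program and its specification into clauses over unknown invariants and ranking functions. Unno, Satake, Terauchi and Koskinen [1] extended this method to the fixpoint logic μCLP, by a sound and complete reduction to a class pfwCSP of predicate constraints with well-foundedness conditions. By results of Tsukada [2], the target of this reduction is strictly more expressive than its source. The difference matters because μCLP is closed under negation, which lets a solver work on a problem and its dual together [1, 3]. The paper [1] ends by asking for a non-syntactic restriction of pfwCSP that captures μCLP.

In this paper we determine which constraint languages stay within μCLP, and what happens to the others. A *ranking language* may have any ω-categorical domain of ranks and auxiliary data, and any finite set of relations for which finite instances are decidable. It must contain the two clauses needed for reachability games: $x>y$ and $x\ge y\lor x\ge z$. The background theory is linear integer arithmetic (LIA).

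We show that nothing lies between the two levels of [1]. A ranking language either has a *merge*, an operation that approximates the minimum of two solutions, and is then definable in μCLP, or it is Σ¹₂-complete. Three consequences follow.

1. The merging languages together express exactly the μCLP-definable sets of integers.
2. Unsatisfiability in a ranking language reduces to pfwCSP satisfiability exactly when the language has a merge.
3. Every ranking language that expresses all of μCLP also expresses all of pfwCSP over the integers. Within this class, the excess power of the target in [1] cannot be avoided.

The first half of the proof reduces merging languages to parity games. We assume no lexicographic structure on ranks. The priorities are extracted from the automorphism group, and the merge turns a winning strategy into a solution. The second half builds an instance whose solutions behave like polymorphisms indexed by Cantor space. If there is no merge, each solution singles out finitely many points of that space, and this simulates a set quantifier.

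Section 2 gives examples, and Section 3 states the theorem. Sections 4 and 5 present the two reductions. Section 6 derives the consequences and a decision procedure for the criterion. Sections 7 and 8 discuss related work and open questions.

## 2 Overview

### 2.1 Ranking constraints

Consider the query $\forall n.\,X(n)$ for the equation
$$X(n)=_\mu n\le0\lor X(n-2)\lor X(n+1).$$
It is valid exactly when there are functions $F,H:\mathbb Z\to\mathbb Q$ with well-ordered ranges such that
$$n>0\Rightarrow F(n)>H(n),\qquad n>0\Rightarrow H(n)\ge F(n-2)\lor H(n)\ge F(n+1).$$
Every countable ordinal embeds in $\mathbb Q$, so these are ordinary ordinal-valued ranking functions. Likewise, $\mathbb Q^d$ in lexicographic order represents lexicographic ranking functions. Functions into Boolean data represent predicate variables.

### 2.2 Adding clause shapes

The example uses only comparison and choice. The table shows what happens when further relations are added to these two. Its entries are verified in Section 6.

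| Ranks | Additional relations | Satisfiability |
|---|---|---|
| $\mathbb Q$ | $x\ne y$ | μCLP-definable |
| $\mathbb Q$ | $b\Rightarrow x>y$; Boolean Horn clauses of length at most 3 | μCLP-definable |
| $\mathbb Q^d\cup\{\infty\}$ | comparisons of prefixes; $x\ne\infty$ | μCLP-definable |
| $\mathbb Q$ | $b\Rightarrow x>y$; $b\lor b'$ | Σ¹₂-complete |
| $\mathbb Q$ | $x>y\lor u>v$ | Σ¹₂-complete |
| $\mathbb Q$ | $x<y\lor x<z$ | Σ¹₂-complete |
| $\mathbb Q$ | $x=y\Rightarrow u>v$ | Σ¹₂-complete |

In the second and third rows, the pointwise minimum of two solutions is a solution. In the first row it need not be, but it becomes one if the second solution is first raised infinitesimally. A merge is a minimum with this much freedom.

## 3 Ranking Constraint Satisfaction Problems

### 3.1 Syntax and semantics

Let $\Gamma$ be a countable relational structure with a finite signature and two sorts: a nonempty set $D$ of *ranks* and a possibly empty set of *data*. An *instance* consists of countably many variables of nonempty sorts, and well-sorted constraints $R(x_1,\dots,x_k)$ with $R$ in the signature. A *solution* is an assignment that satisfies all the constraints.

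**Definition 3.1.** $\Gamma$ is a *ranking language* if the following hold.

- **(L1)** Its signature contains equality on each sort, a linear order $<$ on $D$, and the *choice* relation $x\ge y\lor x\ge z$ on $D$.
- **(L2)** Its automorphism group has finitely many orbits on $n$-tuples for each $n$. That is, $\Gamma$ is finite or ω-categorical.
- **(L3)** It is decidable whether a finite instance has a solution.

Choice also expresses $\ge$. A solution is *well-founded* if the set of ranks that it uses is well-ordered.

**Definition 3.2.** A *$\Gamma$-system* is a finite set of clauses
$$\varphi(\bar u)\Rightarrow R(F_1(\bar t_1),\dots,F_k(\bar t_k)).$$
Here $\varphi$ is a quantifier-free LIA formula, the $\bar t_i$ are tuples of linear terms in $\bar u$, and each $F_i$ is a function variable from integer tuples to a sort of $\Gamma$. Substituting all integer tuples that satisfy $\varphi$ gives the *ground instance*, whose variables are the expressions $F(\bar n)$. We write $\mathrm{WSat}(\Gamma)$ for the set of systems whose ground instance has a well-founded solution.

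A μCLP is a sequence of equations $X_i(\bar x)=_\mu\phi_i$ or $X_i(\bar x)=_\nu\phi_i$, read as nested least and greatest fixpoints with the first equation outermost [1]. The $\phi_i$ are first-order formulas, positive in the predicate variables. A set of integers is *μCLP-definable* if it is defined by a query for one μCLP over LIA. Such sets include the computable sets and are closed under complements and computable preimages.

All reductions are computable many-one reductions. Over the integers, μCLP validity reduces to pfwCSP satisfiability [1, Section 5]. The latter asks for functions and predicates satisfying arithmetical and well-foundedness conditions, so it lies in Σ¹₂. Hence μCLP-definable sets lie in Δ¹₂.

### 3.2 Background

We use two facts about structures satisfying (L2), treating sorts as unary predicates [5, 6].

- **Compactness.** An instance has a solution if each finite subinstance has one.
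- **Cores.** The structure is homomorphically equivalent to an induced substructure, its *model-complete core*, which also satisfies (L2). In the core, each orbit of tuples is defined by an existentially quantified conjunction of constraints. Consequently, every endomorphism of the core agrees on each finite set with an automorphism.

A sequence of priorities in $\{0,\dots,2d\}$ is *even* if the least priority occurring infinitely often is even. In a parity game, Prover wins the even plays and Refuter wins the others. A player who cannot move loses. Parity games are positionally determined, and their winning regions are given by nested fixpoints. Conversely, a fixpoint formula holds exactly when Prover wins its evaluation game [7, 8].

For $d$-tuples, using lexicographic order on prefixes, put
$$\alpha\sqsupseteq_{2\ell}\beta\iff \alpha{\restriction}\ell\ge\beta{\restriction}\ell,\qquad
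\alpha\sqsupseteq_{2\ell+1}\beta\iff \alpha{\restriction}(\ell+1)>\beta{\restriction}(\ell+1).$$
Suppose a countable graph has priorities on its edges and all its infinite paths are even. Then it has a *progress measure*: a map $\sigma$ from vertices to $\lambda^d$, for some countable ordinal $\lambda$, such that $\sigma(u)\sqsupseteq_q\sigma(v)$ for each edge $u\to v$ of priority $q$. Indeed, let $\sigma_{\ell+1}(u)$ be the rank of $u$ in the well-founded relation "some path from $u$ to $v$ has least priority $2\ell+1$".

### 3.3 Merges

A *polymorphism* is an operation on each sort that preserves every relation when applied coordinatewise. Polymorphisms send tuples of solutions to solutions. They preserve $\ge$ and choice, so on ranks they are monotone and satisfy
$$N(\min(\bar a,\bar b))=\min(N(\bar a),N(\bar b)).\tag{1}$$

Write $a\ll c$ if $a<c$ and infinitely many ranks lie between them. A *block* is a maximal set of ranks at finite distance from each other.

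**Lemma 3.3.** Blocks are finite, and distinct ranks in one orbit lie in different blocks. If $a\ll c$, then $a\ll b\ll c$ for some $b$, and the interval $(a,c)$ contains a copy of every countable ordinal.

*Proof.* Distance is constant on each orbit of pairs, so finite distances are bounded. An automorphism that maps a finite block to itself fixes it pointwise. For $b$, take the middle one of sufficiently many points of $(a,c)$. Iterating this gives a copy of $\mathbb Q$. ∎

**Definition 3.4.** A *merge* is a binary polymorphism $M$ such that, for all ranks $a,b,c$:

- **(M1)** $M(a,b)=M(a,a)$ if $a\le b$;
- **(M2)** $M(b,a)\le M(c,c)$ if $a\ll c$.

A language is *merging* if it has a merge.

**Theorem 3.5 (Dichotomy).** Let $\Gamma$ be a ranking language. If $\Gamma$ is merging, then $\mathrm{WSat}(\Gamma)$ is μCLP-definable. Otherwise $\mathrm{WSat}(\Gamma)$ is Σ¹₂-complete.

The two conclusions exclude each other, because a Σ¹₂-complete set is not in Δ¹₂. They are proved in Sections 4 and 5.

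## 4 Reduction from Merging Languages to μCLP

Let $\Gamma$ be a merging ranking language. Homomorphisms between ranking languages are strictly increasing on ranks, so they preserve $\ll$ and well-founded solutions. The model-complete core of $\Gamma$ is therefore a ranking language with the same satisfiable systems. Composing a merge with homomorphisms from and to the core gives a merge of the core.

We thus assume that $\Gamma$ is a model-complete core, with merge $M$ and automorphism group $G$. An *orbital* is an orbit of pairs of ranks.

### 4.1 Extracting priorities

Let a group act by order automorphisms on a countable linear order $C$, with finitely many orbits of pairs. For orbits $O,O'$, call an invariant relation $R\subseteq O\times O'$ *monotone* if it is upward closed in its first argument and downward closed in its second. Call it *proper* if $R\ne O\times O'$. Call $O,O'$ *linked* if there is a nonempty proper monotone relation in $O\times O'$.

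Define $b\preceq a$ if $a=b$ or $aRb$ for some proper monotone $R$. Write $b\prec a$ if $b\preceq a$ and $a\not\preceq b$. A finite orbit is a single point. It is linked to no orbit, and its point is comparable only with itself.

**Lemma 4.1.** The relation $\preceq$ is an invariant preorder, and being linked is an equivalence relation on the infinite orbits. Moreover:

- **(a)** Within an orbit, $b\prec a$ implies $b<a$.
- **(b)** A nonempty monotone $R\subseteq O\times O'$ contains every $(a,b)\in O\times O'$ with $b\prec a$.
- **(c)** Suppose the points of a countable linear order are coloured by orbits from one class of linked orbits. Then there is a $\prec$-increasing map sending each point into its colour.

*Proof.* Write $R(a)=\{b:aRb\}$. Since the group is transitive on $O$, a monotone $R$ is proper exactly when every $R(a)$ is a proper initial segment of $O'$.

Let $R\subseteq O\times O'$ and $S\subseteq O'\times O''$ be proper and monotone. If $b\in O'\setminus R(a)$, then $S(R(a))\subseteq S(b)\ne O''$. So the composite is proper and monotone, and it is nonempty if $R$ and $S$ are. This proves transitivity of $\preceq$ and of being linked.

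On an infinite orbit, $\ge$ is proper and monotone. Thus the orbit is linked to itself, and within it $b\le a$ implies $b\preceq a$. This gives (a).

For monotone $R$, the relation $R^*=\{(b,a)\in O'\times O:\neg\,aRb\}$ is monotone. If $R$ is nonempty, then $R^*$ is proper, so $\neg\,aRb$ implies $a\preceq b$. This gives (b). If $R$ is also proper, it shows that $O'$ is linked to $O$ and that all $a\in O$, $b\in O'$ are comparable.

For (c), let $O,O',O''$ be linked and let $a\in O$. The set $\{b\in O':b\preceq a\}$ is a finite union of proper initial segments, so some $b\in O'$ satisfies $a\prec b$. Exchanging the orbits and applying a group element also gives a point of $O'$ strictly below $a$. Hence
$$\{(a,b)\in O\times O':\ b\prec c\prec a\text{ for some }c\in O''\}$$
is nonempty. It is monotone, so by (b) it contains all pairs with $b\prec a$. Each colour is therefore dense and unbounded in both directions, and the map can be built one point at a time. ∎

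We apply this construction repeatedly. Let $\sim_0$ be $D\times D$. Given a $G$-invariant equivalence relation $\sim_\ell$, let the setwise stabilizer of each class $C$ act on $C$. Its orbits of points and pairs are the nonempty intersections of those of $G$ with $C$ and $C^2$. Let $\preceq_{\ell+1}$ be the union of the resulting preorders, and let $\sim_{\ell+1}$ be its equivalence relation. Both are $G$-invariant.

Every class with at least two elements is split. This follows from Lemma 4.1(c) if the class has an infinite orbit; otherwise its points are pairwise incomparable. There are finitely many orbitals, so $\sim_d$ is equality for some $d$.

For ranks $a,b$, let $\ell\le d$ be greatest with $a\sim_\ell b$, and define
$$p(a,b)=\begin{cases}2\ell+1&\text{if }\ell<d\text{ and }b\prec_{\ell+1}a,\\ 2\ell&\text{otherwise.}\end{cases}$$
This depends only on the orbital $\tau$ of $(a,b)$, so we also write $p(\tau)$.

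**Lemma 4.2.** If the ranks $a_0,a_1,\dots$ form a well-ordered set, then the sequence $p(a_i,a_{i+1})$ is even.

*Proof.* Suppose the least priority occurring infinitely often is $2\ell+1$. Eventually all the $a_i$ lie in one $\sim_\ell$-class and $a_{i+1}\preceq_{\ell+1}a_i$, strictly for infinitely many $i$. Some orbit then contains an infinite $\prec_{\ell+1}$-descending subsequence. By Lemma 4.1(a), it descends in $<$. ∎

The next lemma interprets progress measures inside $D$.

**Lemma 4.3.** For every countable ordinal $\lambda$ there are nondecreasing maps $\iota_O:\lambda^d\to O$, one for each orbit of ranks, with the following property. If $\tau\subseteq O\times O'$ is an orbital and $\alpha\sqsupseteq_{p(\tau)}\beta$, then some $(a,b)\in\tau$ satisfies
$$a\le\iota_O(\alpha),\qquad \iota_{O'}(\beta)\le b.$$

*Proof.* For each $\ell<d$, each $\sim_\ell$-class $C$, each orbit $O$ meeting $C$, and each $\gamma<\lambda$, choose a $\sim_{\ell+1}$-class $C[O,\gamma]\subseteq C$ that meets $O$. We require:

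- (i) $C[O,\gamma]=C[O',\gamma]$ if some $\sim_{\ell+1}$-class meets both $O$ and $O'$;
- (ii) $C[O',\delta]\prec_{\ell+1}C[O,\gamma]$ if $\delta<\gamma$ and $O\cap C$ is linked to $O'\cap C$.

To see that this is possible, note that two orbits meeting a common $\sim_{\ell+1}$-class meet exactly the same classes. Keep one representative of each such group of orbits. For each class of linked orbits in $C$, apply Lemma 4.1(c) to $\lambda\times\{\text{its representatives}\}$, ordered lexicographically. If $O\cap C$ is a single point, there is only one choice.

Given $O$ and $\alpha$, put $C_0=D$ and $C_{i+1}=C_i[O,\alpha_{i+1}]$. Let $\iota_O(\alpha)$ be the unique element of $C_d$. Suppose $\beta<\alpha$ first differ at position $i+1$. Then either $O\cap C_i$ is a single point, or (ii) and Lemma 4.1(a) give $\iota_O(\beta)<\iota_O(\alpha)$. So $\iota_O$ is nondecreasing.

Now let $p(\tau)\in\{2\ell,2\ell+1\}$, so that $\tau\subseteq{\sim_\ell}$. Let $i\le\ell$ be greatest with $\alpha{\restriction}i=\beta{\restriction}i$. By (i), the ranks $\iota_O(\alpha)$ and $\iota_{O'}(\beta)$ lie in one $\sim_i$-class $C$. The set $\tau\cap C^2$ is nonempty. Let $R\subseteq(O\cap C)\times(O'\cap C)$ be its closure upward in the first argument and downward in the second. It suffices to show that $R$ contains $(\iota_O(\alpha),\iota_{O'}(\beta))$.

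This is immediate if $R$ is not proper. If it is proper, the two orbits are linked, $i<d$, and $b\preceq_{i+1}a$ for $(a,b)\in\tau\cap C^2$. Hence $p(\tau)\ne2i$, so $i<\ell$ or $p(\tau)=2i+1$. In both cases $\beta_{i+1}<\alpha_{i+1}$. Condition (ii) and Lemma 4.1(b) finish the proof. ∎

### 4.2 The reduction

Write a ground instance $A$ as a computable increasing union of finite instances $A_n$. Enumerate its rank variables as $x_1,x_2,\dots$ so that those of each $A_n$ form an initial segment.

The game on $A$ has positions $(x,O)$, where $x$ is a rank variable and $O$ is an orbit of ranks. One round proceeds as follows.

1. Refuter chooses $n$ such that $x$ is a variable of $A_n$.
2. Prover chooses an orbital $\tau_y$ for every rank variable $y$ of $A_n$. Some solution $s$ of $A_n$ must satisfy $s(x)\in O$ and $(s(x),s(y))\in\tau_y$ for all $y$.
3. Refuter chooses $y$. The round has priority $p(\tau_y)$, and play continues at $(y,O')$, where $\tau_y\subseteq O\times O'$.

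**Theorem 4.4.** $A$ has a well-founded solution if and only if every $A_n$ has a solution and, for every rank variable $x$, Prover wins from some position $(x,O)$.

This gives the first half of Theorem 3.5. Each of the finitely many orbitals is defined by an existential conjunction of constraints, so legal moves are decidable by (L3). Prover's winning region is the predicate $Z_0$ of
$$Z_0(v)=_\nu Z_1(v);\quad Z_1(v)=_\mu Z_2(v);\quad\dots;\quad Z_{2d}(v)=_\nu\Phi(v).$$
Here $v$ codes a system and a position. The formula $\Phi(v)$ says that Prover can answer every $n$ so that each continuation $v'$ of priority $q$ satisfies $Z_q(v')$. The remaining conditions of the theorem are first-order in $Z_0$ and computable predicates.

### 4.3 Correctness

Theorem 4.4 follows from three lemmas. The first extends the merge to many arguments.

**Lemma 4.5.** Let $P$ be a nonempty finite set of ranks and let $n\ge1$. There are an $n$-ary polymorphism $N$ and nondecreasing maps $e_1,\dots,e_n:P\to D$ such that:

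- $\mathrm{id}=e_1\le e_2\le\dots\le e_n$;
- $N(a_1,\dots,a_n)=\min_i e_i(a_i)$ for $a_1,\dots,a_n\in P$;
- $e_n(a)\ll c$ whenever $a,c\in P$ and $a\ll c$.

*Proof.* For $n=1$, take the identity. Suppose $N'$ and $e'_i$ work for $n-1$. Take a finite set $P'$ of ranks containing the ranges of the $e'_i$. For each $a\ll c$ in $P$, also include a rank $b$ with $e'_{n-1}(a)\ll b\ll c$.

The map $a\mapsto M(a,a)$ is an endomorphism. After composing $M$ with an automorphism, we may assume that $M(a,a)=a$ on $P'$. Put $\top=\max P'$ and $e(a)=M(\top,a)$. Then $e$ is nondecreasing, and $e(a)\ge a$ on $P'$. By (1) and (M1),
$$M(a,a')=\min(M(a,\top),M(\top,a'))=\min(a,e(a'))\qquad(a,a'\in P').$$
Set $N(a_1,\dots,a_n)=M(a_1,N'(a_2,\dots,a_n))$ and $e_{i+1}=e\circ e'_i$. The first two properties follow. For the third, (M2) gives $e_n(a)\le M(b,b)=b\ll c$. ∎

The game checks pairs of ranks separately. The second lemma combines these checks.

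**Lemma 4.6.** Let $a,a'$ be ranks in one orbit. Suppose that for each $j\le n$ some $g_j\in G$ satisfies $g_ja\le a'$ and $g_jb_j\ge b'_j$. Then some $g\in G$ satisfies $ga=a'$ and $gb_j\ge b'_j$ for all $j$.

*Proof.* Applying an automorphism to the primed ranks, we may assume $a'=a$. Let $G_a$ be the stabilizer of $a$. We first show:

(∗) If $k_1,\dots,k_r\in G$ satisfy $k_ja\ge a$ and $k_ju_j\ll c_j$, then some $k\in G_a$ satisfies $ku_j<c_j$ for all $j$.

Apply Lemma 4.5 with arity $r+1$ to a set containing $a$, the $u_j$, the $c_j$, and their images under all the $k_i$. The endomorphism $z\mapsto N(z,k_1z,\dots,k_rz)$ fixes $a$. It sends $u_j$ to a rank at most $e_{r+1}(k_ju_j)<c_j$. It agrees with an automorphism on these finitely many points, which proves (∗).

Put $k_j=g_j^{-1}$, so that $k_ja\ge a$ and $k_jb'_j\le b_j$.

Suppose $G_a$ fixes $b_j$. If $k_jb_j<b_j$, then $k_jb_j\ll b_j$ by Lemma 3.3, and (∗) gives an element of $G_a$ that moves $b_j$. Hence $k_jb'_j\le b_j\le k_jb_j$, and so $b'_j\le b_j$. Every $g\in G_a$ meets the requirement for this $j$.

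For each remaining $j$, choose $h_j\in G_a$ with $h_jb_j<b_j$. Then $h_jk_ja\ge a$ and $h_jk_jb'_j\le h_jb_j\ll b_j$. By (∗), one $k\in G_a$ satisfies $kb'_j<b_j$ for all these $j$. Take $g=k^{-1}$. ∎

The third lemma passes to the limit while keeping well-foundedness.

**Lemma 4.7.** Suppose every $A_n$ has a solution, and let $m$ map the rank variables to a well-ordered set of ranks. Suppose that for each $n$ and each rank variable $x$ of $A_n$, some solution $s$ of $A_n$ satisfies $s(x)=m(x)$ and $s(y)\ge m(y)$ for all rank variables $y$ of $A_n$. Then $A$ has a well-founded solution.

*Proof.* If there are no rank variables, use compactness. Otherwise, fix $A_n$ with rank variables $x_1,\dots,x_k$, where $k\ge1$, and take the solutions $s_1,\dots,s_k$ given for them. Apply Lemma 4.5 to the ranks they use. Then $t_n=N(s_1,\dots,s_k)$ solves $A_n$, and
$$t_n(x_j)=\min_i e_i(s_i(x_j)).$$

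The $j$th term of this minimum is $e_j(m(x_j))$. No term with $i>j$ is smaller. No term with $s_i(x_j)\gg m(x_j)$ is smaller either, since then
$$e_j(m(x_j))\le e_k(m(x_j))<s_i(x_j)\le e_i(s_i(x_j)).$$
So $t_n(x_j)=e_i(a)$ for some $i\le j$ and some $a$ in the block of $m(x_j)$. Record such a pair as $w_n(x_j)=(i,a)$.

For each variable, these pairs range over a finite set independent of $n$. Pass to a subsequence on which every $w_n(x)$ is eventually constant, with value $w(x)$. Add to $A$ the constraint $x\le y$ whenever $w(x)\le w(y)$ in both coordinates. Since $e_i(a)$ is nondecreasing in $i$ and $a$, each finite part of the enlarged instance is solved by some $t_n$. Compactness gives a solution $t$ of the whole enlarged instance.

The union $W$ of the blocks meeting the range of $m$ is well-ordered, because blocks are finite and convex. Every infinite sequence in $\mathbb N\times W$ therefore has an earlier term that is at most a later term in both coordinates. The added constraints thus exclude an infinite descent in the range of $t$. ∎

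*Proof of Theorem 4.4.* Given a well-founded solution $s$, Prover starts at $x$ with the orbit of $s(x)$ and always answers according to $s$. She wins by Lemma 4.2.

Conversely, fix a winning position and strategy for each rank variable. The finite sequences of rounds consistent with these strategies form a countable forest whose infinite paths are even. Let $\sigma$ be a progress measure on it. For a node $v$ ending at $(x,O)$, put $r(v)=\iota_O(\sigma(v))$. The range of $r$ is a finite union of well-ordered sets, so it is well-ordered. Define
$$m(x)=\min\{r(v):v\text{ ends at a position with variable }x\}.$$

Fix a rank variable $x$ of $A_n$ and a node $v$ attaining this minimum. Let $s$ witness Prover's answer to $n$ at $v$, and let $v_y$ be the child in which Refuter then chooses $y$. By Lemma 4.3, for each $y$ there is $g_y\in G$ with $g_ys(x)\le r(v)$ and $g_ys(y)\ge r(v_y)$. Lemma 4.6 gives one $g$ with
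$$gs(x)=m(x),\qquad gs(y)\ge r(v_y)\ge m(y)\quad\text{for all }y.$$
Lemma 4.7 now applies. ∎

## 5 Reduction from pfwCSP to Non-Merging Languages

For every ranking language, $\mathrm{WSat}(\Gamma)$ lies in Σ¹₂. By compactness, $A$ has a well-founded solution exactly when there is a well-founded total preorder $\sqsubseteq$ on its rank variables such that every finite part of $A\cup\{x\le y:x\sqsubseteq y\}$ has a solution.

Assume now that $\Gamma$ has no merge. We reduce an arbitrary Σ¹₂ set $S$, such as pfwCSP satisfiability over the integers, to $\mathrm{WSat}(\Gamma)$.

### 5.1 The reduction

Let $K=2^{\mathbb N}$, and let $[\sigma]\subseteq K$ be the set of extensions of a binary word $\sigma$. By the normal form for Σ¹₂ sets [9], there are uniformly computable nonempty trees $T_e\subseteq\bigcup_n2^n\times\mathbb N^n$ such that $e\in S$ if and only if, for some $\xi\in K$, the tree
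$$T_e[\xi]=\{(\sigma,\eta)\in T_e:\xi\in[\sigma]\}$$
has no infinite branch.

The requirements on a merge form an instance whose variables are the pairs of elements of equal sort. By compactness, there is a finite $P\subseteq\Gamma$, containing a rank, such that no map from pairs of $P$ to $\Gamma$ preserves the relations and satisfies (M1) and (M2) on $P$. Here $\ll$ is still computed in $\Gamma$. Let $\top$ be the largest rank of $P$.

The instance $A^e$ has two parts.

**Guessing.** There is one variable for each locally constant function $f:K\to P$ with values in a single sort. Include $R(f_1,\dots,f_k)$ whenever it holds at every point of $K$. We identify elements of $P$ with constant functions. For a rank $a\in P$ and a clopen set $U$, let $a_U$ be the function equal to $a$ on $U$ and to $\top$ elsewhere.

**Checking.** A *bundle* of height $n$ is a nonempty finite set $E$ of nodes of $T_e$ of length $n$. For $n>0$, its parent $E^-$ consists of their restrictions to length $n-1$. Put
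$$U(E)=K\setminus\bigcup_{(\sigma,\eta)\in E}[\sigma].$$
For each pair $a\ll c<\top$ in $P$, introduce separate rank variables $r_E,q_E$ for all bundles. Impose $r_E\le c$ for all $E$. For bundles of positive height, also impose
$$r_{E^-}>q_E,\qquad q_E\ge r_E\ \lor\ q_E\ge a_{U(E)}.\tag{2}$$

The instance $A^e$ is computable uniformly in $e$.

**Theorem 5.1.** $A^e$ has a well-founded solution if and only if $e\in S$.

### 5.2 Correctness

The absence of a merge is used through the following lemma.

**Lemma 5.2.** Let $h$ solve the guessing part. There are $a\ll c<\top$ in $P$ and a nonempty finite set $C\subseteq K$ such that $h(a_U)>h(c)$ for every clopen $U$ disjoint from $C$.

*Proof.* The choice constraints give $h(\min(f,f'))=\min(h(f),h(f'))$. For ranks $a\le c<\top$ in $P$, consider
$$I_{a,c}=\{U\text{ clopen}:h(a_U)>h(c)\}.$$
This family contains $\emptyset$ and does not contain $K$. Since $a_{U\cup V}=\min(a_U,a_V)$, it is closed under finite unions and clopen subsets. Put $C_{a,c}=K\setminus\bigcup I_{a,c}$. By compactness of $K$,
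$$h(a_U)>h(c)\iff U\cap C_{a,c}=\emptyset.\tag{3}$$
In particular, $C_{a,c}$ is nonempty.

Suppose that $C_{a,c}$ is infinite whenever $a\ll c<\top$. Choose a point $\xi_a\in C_{a,a}$ for each $a<\top$. For each $a\ll c<\top$, choose a point of $C_{a,c}$ different from all these finitely many points. Let $U$ be a clopen set containing the latter points and none of the $\xi_a$.

Define $M(x,y)$ as the value of $h$ on the function equal to $y$ on $U$ and to $x$ elsewhere. This map preserves the relations on $P$, so it is monotone on ranks, and $M(a,a)=h(a)$. For $a\le b$ and $a<\top$, (3) gives
$$h(a)\le M(a,b)\le M(a,\top)=h(a_{K\setminus U})\le h(a).$$
For $a\ll c<\top$, it gives
$$M(b,a)\le M(\top,a)=h(a_U)\le h(c).$$
The cases $a=\top$ of (M1) and $c=\top$ of (M2) are immediate. Thus $M$ satisfies both conditions on $P$, contrary to the choice of $P$. So some $C_{a,c}$ with $a\ll c<\top$ is finite. ∎

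*Proof of Theorem 5.1.* Suppose $e\notin S$, and let $h$ be any solution. Take $a,c,C$ from Lemma 5.2. For each $\xi\in C$, choose an infinite branch of $T_e[\xi]$. The nodes of length $n$ on these branches form a bundle $E_n$, with $E_{n+1}^-=E_n$ and $U(E_n)\cap C=\emptyset$. In the checking part for $(a,c)$,
$$h(a_{U(E_{n+1})})>h(c)\ge h(r_{E_n})>h(q_{E_{n+1}}).$$
By (2), $h(q_{E_{n+1}})\ge h(r_{E_{n+1}})$. Hence the ranks $h(r_{E_n})$ descend strictly, and $h$ is not well-founded.

Suppose $e\in S$, with witness $\xi$. Assign $f(\xi)$ to each guessing variable $f$. Call a bundle $E$ *live* if $\xi\notin U(E)$. Parents of live bundles are live.

There is no infinite sequence of live bundles in which each is the parent of the next. Otherwise, their nodes in $T_e[\xi]$, together with the prefixes of those nodes, would form an infinite tree with finite levels. König's lemma would give a branch of $T_e[\xi]$.

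The tree of live bundles thus has a ranking by countable ordinals. For each pair $(a,c)$, Lemma 3.3 lets us choose $r_E\in(a,c)$ for live $E$, from a well-ordered set, so that $r_{E^-}>r_E$. For live $E$, put $q_E=r_E$. For every other $E$, put $r_E=c$ and $q_E=a$.

Every $r_E$ lies in $(a,c]$, so the upper bounds and strict inequalities hold. A live bundle satisfies the first disjunct of (2). Any other bundle satisfies the second, since $a_{U(E)}(\xi)=a$. The ranks used form a finite union of well-ordered sets. ∎

It remains to write $A^e$ as a finite system.

**Lemma 5.3.** From an index of a computable instance that uses only nonempty relations, one can compute a $\Gamma$-system that has a well-founded solution exactly when the instance does.

*Proof.* For each nonempty relation $R$, add one $R$-constraint on fresh variables. The $R$-constraints can then be listed, with repetitions, by a total computable function. Represent the variables of each sort as $H(0),H(1),\dots$, with one function variable $H$ per sort.

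For each argument position $j$ of $R$, take a deterministic counter machine that computes, on input $i$, the index of the $j$th variable of the $i$th $R$-constraint. Introduce a function variable $F_{R,j}$ on its configurations. Equate its values at consecutive configurations, and equate its value at a halting configuration with $H$ of the output. Finally, for each $i\ge0$, impose $R$ on the values at the initial configurations for input $i$.

These are finitely many clauses with quantifier-free LIA guards. By determinism, each class of equated variables contains at most one $H(n)$. Contracting the classes recovers the instance, apart from unconstrained variables and the added constraints. These can be satisfied using finitely many further values. ∎

This completes the proof of Theorem 3.5.

## 6 Applications

### 6.1 Capturing μCLP

**Corollary 6.1.** A set of integers is μCLP-definable if and only if it reduces to $\mathrm{WSat}(\Gamma)$ for some merging ranking language $\Gamma$.

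*Proof.* One direction is Theorem 3.5. The other is the standard encoding by progress measures.

Let $\Gamma_d$ have ranks $\mathbb Q^d\cup\{\infty\}$, ordered lexicographically with $\infty$ on top. Besides (L1), give it the relation $x\ne\infty$ and the relations $\sqsupseteq_q$ for $q\le2d$, extended by all pairs $(\infty,y)$. Each $\sqsupseteq_q$ is upward closed in its first argument and downward closed in its second. Hence $\min$ is a merge.

A μCLP-definable set reduces to the winning region of a computable parity game. We may assume that Prover always has exactly two moves. To arrange this, replace an integer choice by a search whose steps have an odd priority larger than all the others, and replace dead ends by losing loops.

Introduce variables $x_v,x_f$ for positions and edges. Impose:

- $x_f\sqsupseteq_q x_v$ for each edge $f$ of priority $q$ into $v$;
- $x_v\ge x_f$ for each edge leaving a Refuter position $v$;
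- $x_v\ge x_f\lor x_v\ge x_{f'}$ for the two edges leaving a Prover position $v$;
- $x_{v_0}\ne\infty$ for the initial position.

Given a well-founded solution, Prover wins by choosing edges with $x_f\le x_v$, since a play that is not even would yield an infinite descent. Conversely, a positional winning strategy has a progress measure on its reachable positions. Embed its ordinals in $\mathbb Q$, give each edge it allows the value of its source, and assign $\infty$ elsewhere. Lemma 5.3 turns the instance into a system. ∎

**Corollary 6.2.** Let $\Gamma$ be a ranking language. The complement of $\mathrm{WSat}(\Gamma)$ reduces to pfwCSP satisfiability over the integers if and only if $\Gamma$ is merging.

*Proof.* If $\Gamma$ is merging, apply the reduction of [1] to the dual of the μCLP from Section 4. Otherwise the complement is Π¹₂-complete, so it is not in Σ¹₂. ∎

**Corollary 6.3.** Let $\Gamma$ be a ranking language. If validity of all μCLP queries over LIA reduces to $\mathrm{WSat}(\Gamma)$, then $\mathrm{WSat}(\Gamma)$ is Σ¹₂-complete.

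*Proof.* Otherwise validity would itself be μCLP-definable. So would the set of $n$ at which the $n$th μCLP query with one free variable is false. This is impossible by diagonalization. ∎

### 6.2 Testing for a merge

**Example 6.4.** We verify the table in Section 2.2. For the first row, embed the lexicographic order $\mathbb Q\times\{0,1\}$ in $\mathbb Q$ and use $M(a,b)=\min((a,0),(b,1))$. For the second, use $\min$ on ranks and conjunction on Booleans. The third row is $\Gamma_d$.

Over $\mathbb Q$, monotonicity, (M1) and (M2) show that every merge satisfies
$$\min(a,b)<\min(a',b')\ \Longrightarrow\ M(a,b)<M(a',b').$$
In the fourth row, preserving $b\lor b'$ forces $M(0,1)=1$ or $M(1,0)=1$ on Booleans. Merging $(b,x,y)=(0,0,1)$ and $(1,9,8)$ in the corresponding order violates $b\Rightarrow x>y$. The last three relations are violated by merging, respectively:

- $(x,y,u,v)=(9,8,0,1)$ with $(2,3,9,8)$;
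- $(x,y,z)=(5,6,0)$ with $(5,1,6)$;
- $(x,y,u,v)=(0,0,9,8)$ with $(5,6,2,3)$, using (M1). ∎

Call a language *order-definable* if its elements belong to $L\times\mathbb Q^k$ for a finite set $L$ of labels, and its sorts and relations are given by Boolean combinations of label tests and comparisons of coordinates. Such a language satisfies (L2) and (L3). We use the method of canonical functions [10].

**Theorem 6.5.** Given an order-definable ranking language, one can decide whether it is merging.

*Proof.* We have $a\ll c$ exactly when some rank in $(a,c)$ has a coordinate that occurs in neither $a$ nor $c$. So $\ll$ is effectively determined by labels and order types. The same then holds for the instance $B$ expressing that $M$ is a merge.

Let $r\ge3$ bound the arities, and let $B_0$ be the finite part of $B$ with coordinates in $\{1,\dots,2kr\}$. Call a solution *canonical* if the labels and joint order type of any two output values depend only on the labels and joint order type of their inputs. A finite search decides whether $B_0$ has a canonical solution.

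If a merge exists, Ramsey's theorem makes it canonical on the inputs with coordinates in some infinite subset of $\mathbb N$. This gives a canonical solution of $B_0$.

Conversely, any $r$ variables of $B$ have the same labels and order type as some $r$ variables of $B_0$. A canonical solution of $B_0$ therefore prescribes labels and coordinate comparisons for all outputs. These comparisons form a total preorder, because transitivity involves at most three outputs. Embed its quotient in $\mathbb Q$. Every constraint involves at most $r$ variables, so the result solves $B$. ∎

## 7 Related Work

The closest work is that of Tsukada [2], who showed that several constraint formalisms for branching-time verification are strictly harder than the verification problems they encode, whereas fixpoint arithmetic is not. Fixpoint arithmetic itself was analysed by Lubarsky [11]. Kura and Unno [4] recently gave another sound and complete reduction from μCLP, based on parity progress measures. These works treat particular formalisms. Theorem 3.5 treats every language satisfying (L1)–(L3) and excludes intermediate complexity among them.

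Classification by polymorphisms is usually concerned with finite instances. Bodirsky and Kára [12] classified temporal constraint languages. Bodirsky and Rydval [13] determined which of them are definable in fixpoint logic, and Bodirsky and Grzywaczyk [14] extended this to finitely many copies of $\mathbb Q$. Well-foundedness plays no role on finite instances. Merges generalize the minimum operation behind the tractable constraints of Jeavons and Cooper [15], and are related to the operation *pp* of [12]. The guessing part of Section 5 is a Cantor-space version of the indicator construction [16]. Hirst and Harel [17] studied the analytical complexity of infinite versions of NP-complete problems.

The nested equivalence relations of Section 4.1 follow the pattern of the structure theory of ω-categorical linear orders [18] and weakly o-minimal structures [19]. Progress measures are the signatures used by Emerson and Jutla [7]. Colcombet and Niwiński [20] characterized parity conditions by positional determinacy, and Ohlmann [21] related positionality to well-ordered monotone universal graphs. Those results start from a winning condition. Here the starting point is a constraint language, and the parity condition is derived whenever the language is not Σ¹₂-complete.

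## 8 Conclusion

For ω-categorical ranking languages with comparison, choice and decidable finite instances, one binary operation separates μCLP from the full strength of pfwCSP over the integers. Having a merge is a non-syntactic restriction that captures μCLP, and it is also the exact condition for a dual pfwCSP encoding to exist.

Both halves of the proof use the choice clause. We do not know whether a dichotomy, perhaps with another criterion, holds without it. Our results also concern only countable ground instances, so background theories over the reals remain to be classified.
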